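# A Short Proof of the Fast Approximation Scheme for the Integer $k$-Constraint Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Zhang proved that, for fixed $k$ and with unit-cost arithmetic, the Integer $k$-Constraint Knapsack Problem (Integer $k$-CKP) has a fully polynomial time approximation scheme (FPTAS) with time complexity $O(n+1/\varepsilon^3+1/\varepsilon^{2^{k+1}-2})$ and space complexity $O(n+1/\varepsilon^3)$. This paper gives a short, self-contained proof of their theorem, in two parts:

1) A pigeonhole argument shows that, under a single weight constraint, $m$ distinct items suffice to retain a fraction $1-2^{-m}$ of the value of any integer solution.

2) It is therefore enough to round multiples of single items to one uniform grid and run the textbook dynamic program. Under the same assumptions, this takes time $O(n+R^2+R^{2^k-1})$ and space $O(n+R^2)$, where $R=(1/\varepsilon)\log(1/\varepsilon)$ and $0<\varepsilon\le 1/2$.

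**Keywords** knapsack problem, approximation algorithm, FPTAS, sparse solution

## 1 Introduction

Zhang and Zhang [1] studied knapsack problems in which each of $k$ constraints limits the weight taken from a prescribed set of items. Their main theorem (Theorem 3 of [1]) gives an FPTAS for the integer version that runs in linear time for fixed $k$ and $\varepsilon$. The proof separates large items from small ones as in [2, 3], and treats the small ones by linear programming. For the large ones it relies on Lawler's multi-scale rounding, doubling and backtracing [3].

For $k=1$, which is the unbounded knapsack problem, later schemes were given by Jansen and Kraft [4] and by Bringmann and Cassis [5]. The first glues items together one scale at a time. The second, the simplest known to us, removes cheap and light items and then performs $O(\log(1/\varepsilon))$ rounds of Chan's approximate $(\max,+)$-convolution [6]. Both have to control an error that compounds from level to level.

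The proof below has no levels. It also needs no linear program, no value densities and no separate treatment of small items. Its only dynamic program is exact.

### 1.1 The Problem

An instance of Integer $k$-CKP consists of positive integer values $v_j$ and weights $w_j$ $(1\le j\le n)$, sets $S_1,\dots,S_k$ whose union is $\{1,\dots,n\}$, and positive integers $b_1,\dots,b_k$. For a vector $x$ of non-negative integers, put $v(x)=\sum_j v_jx_j$ and $w(x)=\sum_j w_jx_j$. The problem is

$$\max\ v(x)\qquad \text{s.t.}\quad \sum_{j\in S_i}w_jx_j\le b_i,\quad i=1,\dots,k.$$

The optimal value is denoted by $V^*$. As in [1], we assume $w_j\le b_i$ whenever $j\in S_i$, since an item violating this can be deleted. The *support* of $x$ is the set of $j$ with $x_j>0$.

### 1.2 Main Result

Let $k$ be fixed, let $0<\varepsilon\le1/2$, and put $R=(1/\varepsilon)\log(1/\varepsilon)$. We prove that a feasible solution of value at least $(1-\varepsilon)V^*$ can be found deterministically in time $O(n+R^2+R^{2^k-1})$ and space $O(n+R^2)$. For larger $\varepsilon$, use $\varepsilon=1/2$.

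Since $R=O(\varepsilon^{-3/2})$, this contains the main theorem of [1], and for $k\ge2$ it halves the exponent of $1/\varepsilon$ up to logarithmic factors. For $k=1$ we claim only simplicity: the scheme of [5] has a better dependence on $\varepsilon$, and that of [4] uses less space. The hardness theorem of [1] is a separate matter and is not considered here.

**Comment.** The model of computation is that of [1]. A word can hold $V^*$, $b_i$ or $n$, and arithmetic on words, including integer division, has unit cost. Constants in $O(\cdot)$ may depend on $k$.

### 1.3 Outline of the Paper

Section 2 proves the pigeonhole lemma. Section 3 presents the algorithm and its analysis. Section 4 poses a question.

## 2 Solutions with Few Distinct Items

**Lemma 1.** *Let $x$ be a vector of non-negative integers and let $m\ge1$ be an integer. There is a vector $y$ of non-negative integers, supported on at most $m$ elements of the support of $x$, such that*

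$$w(y)\le w(x),\qquad v(y)\ge(1-2^{-m})\,v(x).$$

*Proof.* Suppose the support of $x$ has $r>m$ elements. For a subset $J$ of the support, let $x_J$ agree with $x$ on $J$ and vanish elsewhere. The $2^r$ numbers $v(x_J)$ lie in $[0,v(x)]$, so there are $J\ne J'$ with

$$|v(x_J)-v(x_{J'})|\le \frac{v(x)}{2^r-1}.$$

Name them so that $w(x_J)\ge w(x_{J'})$. As weights are positive, $J\not\subseteq J'$.

The vector $x-x_J+x_{J'}$ is non-negative and no heavier than $x$. It vanishes on $J\setminus J'$, so its support is a proper subset of that of $x$. Its value is at least $v(x)$ times

$$1-\frac1{2^r-1}=\frac{1-2^{-(r-1)}}{1-2^{-r}}.$$

Repeat until the support has at most $m$ elements. Each $r>m$ occurs at most once, and the product of these factors over all $r>m$ telescopes to $1-2^{-m}$. $\square$

**Comment.** The exchange is that of Eisenbrand and Shmonin [7], with close subset sums in place of equal ones. Chan and He [8] use the exact version for unbounded knapsack. Kuhlmann, Oertel and Weismantel [9] obtain exponentially decreasing errors for sparse approximation in semigroups by repeated pigeonholing. Chirkov and Shevchenko [10] study knapsack optima under a cardinality restriction; we have not been able to consult their paper, and Lemma 1 may be contained in it. We claim no novelty for the lemma, only for its use below.

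## 3 Fast FPTAS for Integer $k$-CKP

### 3.1 Preparations

Following [1], put two items in the same *class* if they belong to the same sets $S_i$. Let $T_1,\dots,T_l$ be the classes, so that $l\le2^k-1$, and let $\Delta_i=\{p: T_p\subseteq S_i\}$. Write $x^p$ for the part of $x$ on $T_p$. Then $x$ is feasible if and only if

$$\sum_{p\in\Delta_i}w(x^p)\le b_i,\quad i=1,\dots,k. \tag{3.1}$$

Let $V_0$ be the best value of a feasible solution using one item only:

$$V_0=\max_j\ v_j\left\lfloor \frac{\min\{b_i: j\in S_i\}}{w_j}\right\rfloor .$$

If $x$ is feasible, then so is every vector on $T_p$ that is no heavier than $x^p$. Lemma 1 with $m=1$ therefore gives

$$v(x^p)\le 2V_0\le 2V^*\quad\text{for every feasible }x\text{ and every }p. \tag{3.2}$$

### 3.2 The Algorithm

**Algorithm S.**

**Input.** An instance of Integer $k$-CKP and $0<\varepsilon\le 1/2$.

**Step 1.** Find the classes and $V_0$. Put

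$$m=\lceil\log_2(7l/\varepsilon)\rceil,\qquad M=m2^m,\qquad \delta=2V_0/M,\qquad c_j=\lceil\delta/v_j\rceil .$$

Call $c_j$ copies of item $j$ a *bundle*.

**Step 2.** For each class $T_p$ compute three tables, with $\min\emptyset=\infty$ and $W_p(0)=0$:

$$
\begin{aligned}
B_p(u)&=\min\{c_jw_j:\ j\in T_p,\ c_jv_j\ge u\delta/M\}, && 1\le u\le M^2,\\
A_p(s)&=\min_{1\le q\le M}\ q\,B_p(\lceil sM/q\rceil), && 1\le s\le M,\\
W_p(t)&=\min_{1\le s\le t}\ \bigl(A_p(s)+W_p(t-s)\bigr), && 1\le t\le M.
\end{aligned}
$$

Thus $B_p$ selects a bundle, $A_p$ takes copies of one bundle, and $W_p$ adds such multiples together. Record a minimizer with each finite entry.

**Step 3.** Among all $(t_1,\dots,t_l)\in\{0,\dots,M\}^l$ satisfying

$$\sum_{p\in\Delta_i}W_p(t_p)\le b_i,\quad i=1,\dots,k, \tag{3.3}$$

choose one with $\sum_p t_p$ largest. Follow the recorded minimizers from the entries $W_p(t_p)$, and output the items reached, with their multiplicities.

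**Theorem 1.** *For fixed $k$ and $0<\varepsilon\le1/2$, Algorithm S finds a feasible solution of value at least $(1-\varepsilon)V^*$. It has time complexity $O(n+R^2+R^{2^k-1})$ and space complexity $O(n+R^2)$, where $R=(1/\varepsilon)\log(1/\varepsilon)$.*

*Proof.* We check feasibility, error and complexity in turn.

**Feasibility.** By the three formulas, finite entries $B_p(u)$, $A_p(s)$ and $W_p(t)$ are the weights of vectors on $T_p$ whose values are at least $u\delta/M$, $s\delta$ and $t\delta$, respectively. The zero tuple satisfies (3.3), so Step 3 has a candidate. By (3.1) its output is feasible, and the output has value at least $\delta\sum_p t_p$.

**Error analysis.** It remains to exhibit a tuple satisfying (3.3) with $\delta\sum_pt_p\ge(1-\varepsilon)V^*$. Apply Lemma 1 to each class of an optimal solution. By (3.1), this gives a feasible $y$ with at most $lm$ non-zero coordinates and $v(y)\ge(1-2^{-m})V^*$. By (3.2), $v(y^p)\le M\delta$ for every $p$. Put

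$$s_j=\max\{\lfloor y_jv_j/\delta\rfloor-2,\ 0\},\qquad t_p=\sum_{j\in T_p}s_j\le M.$$

We claim that

$$A_p(s_j)\le y_jw_j\quad\text{whenever } j\in T_p \text{ and } s_j\ge1. \tag{3.4}$$

The $y_j$ copies of item $j$ contain $q=\lfloor y_j/c_j\rfloor$ full bundles. The copies left over are worth at most $(c_j-1)v_j<\delta$, so

$$q\,c_jv_j>y_jv_j-\delta\ge(s_j+1)\delta .$$

In particular $q\ge1$. Also $q\le M$, because $q\delta\le qc_jv_j\le y_jv_j\le M\delta$. Hence

$$\left\lceil\frac{s_jM}{q}\right\rceil\frac{\delta}{M}\le\frac{s_j\delta}{q}+\frac{\delta}{M}\le\frac{(s_j+1)\delta}{q}<c_jv_j .$$

This means that $B_p(\lceil s_jM/q\rceil)\le c_jw_j$. So $A_p(s_j)\le qc_jw_j\le y_jw_j$, which proves (3.4).

By (3.4) and the recursion for $W_p$, we have $W_p(t_p)\le w(y^p)$. Since $y$ is feasible, the tuple satisfies (3.3). Finally, $s_j\delta\ge y_jv_j-3\delta$ for each of the at most $lm$ items used by $y$, and $m\delta=2V_0/2^m\le 2V^*/2^m$. Therefore

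$$\delta\sum_pt_p\ \ge\ v(y)-3lm\delta\ \ge\ \Bigl(1-\frac{1+6l}{2^m}\Bigr)V^*\ \ge\ (1-\varepsilon)V^*.$$

**Time and space complexity.** Step 1 takes $O(n)$ time. To compute $B_p$, send each $j\in T_p$ to cell $\min\{\lfloor c_jv_jM/\delta\rfloor,M^2\}$, keep the lightest bundle in each cell, and take suffix minima. This costs $O(|T_p|+M^2)$ time and space. The tables $A_p$ and $W_p$ each have $M$ entries to compute, at cost $O(M)$ per entry.

Step 3 examines $(M+1)^l$ tuples in constant time each and stores only the best. It then recovers the solution in $O(n+M)$ time. In total, the time is $O(n+M^2+M^l)$ and the space is $O(n+M^2)$, where $M=O(R)$ and $l\le2^k-1$. $\square$

**Comment.** Long words are not needed. Values are integers and $V^*\le2lV_0$ by (3.2), so accuracy $1/(2lV_0+1)$ already yields an optimal solution, and any smaller $\varepsilon$ may be replaced by it. After clearing denominators, every number computed is then bounded by a fixed polynomial in $V^*$, $n$ and the $b_i$. It thus occupies $O(1)$ words.

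**Comment.** The classes and the enumeration in Step 3 come from [1], and dynamic programming over scaled values goes back to [2]. Bundling copies of a cheap item appears in [4], and [5] also eliminates cheap items. The closest idea is that of [4]: a uniform grid of roughly $1/\varepsilon$ points is accurate enough once a solution consists of $O(\log(1/\varepsilon))$ pieces. There the pieces are composite items, which the algorithm must build scale by scale. Here they are multiples of single items, and the exchanges of Lemma 1 occur only in the analysis.

**Note.** Step 3 also gives the FPTAS of [1] for the 0/1 version, by essentially the original argument. Let $v_{\max}=\max_jv_j$, $\delta=\varepsilon v_{\max}/n$ and $M=\lfloor n^2/\varepsilon\rfloor$. Let $W_p(t)$ be the least weight of a set $J\subseteq T_p$ with $\sum_{j\in J}\lfloor v_j/\delta\rfloor=t$. The usual item-by-item recursion computes these tables in $O(nM)$ time and space, and rounding loses at most $n\delta\le\varepsilon V^*$. For fixed $k$, the total is $O(n^3/\varepsilon+(n^2/\varepsilon)^{2^k-1})$ time and $O(n^3/\varepsilon)$ space.

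## 4 An Open Problem

The exponent $2^k-1$ in Theorem 1 comes entirely from the enumeration in Step 3. Does Integer $k$-CKP have an FPTAS, linear in $n$ for fixed $k$ and $\varepsilon$, in which the exponent of $1/\varepsilon$ grows only polynomially with $k$?

## References

[1] Zhang Li'ang, Zhang Yin. Approximation for knapsack problems with multiple constraints. *J. Comput. Sci. Technol.*, 1999, 14(4): 289–297.

[2] Ibarra O H, Kim C E. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975, 22: 463–468.

[3] Lawler E L. Fast approximation algorithms for knapsack problems. *Math. Oper. Res.*, 1979, 4: 339–356.

[4] Jansen K, Kraft S E J. A faster FPTAS for the unbounded knapsack problem. *European J. Combin.*, 2018, 68: 148–174. arXiv:1504.04650.

[5] Bringmann K, Cassis A. Faster knapsack algorithms via bounded monotone min-plus-convolution. In *Proc. 49th ICALP*, 2022. arXiv:2205.08493.

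[6] Chan T M. Approximation schemes for 0-1 knapsack. In *Proc. 1st Symposium on Simplicity in Algorithms*, 2018, pp.5:1–5:12.

[7] Eisenbrand F, Shmonin G. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 2006, 34: 564–568.

[8] Chan T M, He Q. More on change-making and related problems. arXiv:2110.02503, 2021.

[9] Kuhlmann S, Oertel T, Weismantel R. Sparse approximation in lattices and semigroups. arXiv:2410.23990, 2024.

[10] Chirkov A Yu, Shevchenko V N. On the approximation of an optimal solution of the integer knapsack problem by optimal solutions of the integer knapsack problem with a restriction on the cardinality. *Diskretn. Anal. Issled. Oper., Ser. 2*, 2006, 13(2): 56–73.
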